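# Distribution-Preserving Imputation in Polynomial Time: An Exact Threshold for Large Alphabets, Unless NP = RP

Claude

*Autonomous unpublished manuscript*

## Abstract

An imputed data set should follow the distribution of the complete data, and it should remain cheap to compute when the number $F$ of features is large. We determine how far these requirements are compatible. Suppose that features take finitely many values and that each entry is missing independently with known probability $p$. Measure distortion by the largest total variation error among the marginals on $k$ features, for fixed $k\ge2$. With unlimited computation, any constant accuracy is reachable from $O(\log F)$ rows, whatever the distribution. In polynomial time, an imputer driven by an online learner comes arbitrarily close to
$$\tau_k(p)=1-(1-p)^k-kp(1-p)^{k-1},$$
the probability that at least two of $k$ entries are missing. Our main result is that this value is optimal. For every rational $p\in(0,1)$ and every $\eta>0$, there is a finite alphabet on which no polynomial-time algorithm guarantees distortion $\tau_k(p)-\eta$ for all distributions, unless NP = RP. This holds even if the true marginals are given. Under the same assumption, the optimal polynomial-time distortion for pairs of binary features has order $p^2$.

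## 1 Introduction

Imputed tables are usually analyzed as if they had been fully observed. Any dependence between features that the imputer creates or destroys therefore passes into the downstream analysis. Filling each column separately is fast but ignores dependence. Modeling all features jointly can respect it, but becomes expensive in high dimension.

Bordoloi, Réda, Bej and Wolkenhauer [1] set out to obtain both advantages. Their method, F3I, uses an online learner to tune a nearest-neighbor imputation toward the data distribution, and can be trained together with a downstream model. They consider values missing completely at random (MCAR), at random (MAR) and not at random (MNAR) [2]. Their guarantees assume independent Gaussian features, so there is no dependence to preserve. This leaves the underlying question open: how well can a fast imputer preserve an arbitrary high-dimensional distribution?

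We answer it for marginals of fixed order over large finite alphabets, assuming NP ≠ RP. An efficient algorithm can make up for all rows in which one entry of a marginal is missing. In the worst case, it cannot make up for any constant fraction of the rows in which two or more are missing. The obstacle is computational, and it is already present under MCAR.

## 2 Related work

Distributional objectives for imputation have been built on optimal transport [3], kernel density ratios [1] and the matching of observed marginals [4]. Consistent nonparametric imputation is also known under non-monotone MAR [5]. Computational limits for incomplete data have been studied for low-rank completion [6], Gaussian estimation [7] and clustering [8]. In our problem, estimating the marginals is easy, and the difficulty is to write down complete rows that have them.

The closest lower bound is due to Ullman and Vadhan [9]. Assuming one-way functions, they use probabilistically checkable proofs (PCPs) to show that efficient private synthetic data cannot preserve all two-way marginals. We take from them the idea that the marginals of a row can certify a PCP. We have no privacy requirement to exploit, so the random deletions alone must hide the proof, even when 99% of it is visible.

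Constraint satisfaction with part of a solution revealed was introduced in [10, 11]. The lower bounds in [10] concern Boolean linear equations and small revealed fractions, under the Exponential Time Hypothesis and a linear-size PCP conjecture. Zero-knowledge PCPs originate in [12]. The constant-query constructions in [13, 14] protect against inverse-polynomial and inverse-polylogarithmic fractions of adversarially chosen symbols. We need protection against any constant fraction of random symbols, with optimal soundness.

Several tools are borrowed:

- Our algorithm plays multiplicative weights over queries against a data player, as in DualQuery [15].
- Our PCP uses the composition scheme of Dinur and Harsha [16], the vanishing certificates of Ben-Sasson and Sudan [17], and computation on secret shares [18, 19].
- Our chordal lifts are a probabilistic form of the clique-removal construction of Hodkinson and Otto [20] and the cycle unwinding of Hubička, Konečný and Nešetřil [21]; see also [22].
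- Our final count adapts the bound on cliques in degenerate graphs [23].

### 2.1 Contributions

Section 3 describes an imputer, Hedged Local Imputation (HLI). Section 4 bounds its distortion for every distribution on a finite alphabet, under a known missingness mechanism (Theorem 4.1). It then gives our main result, the matching lower bound for large alphabets unless NP = RP (Theorem 4.2), and the optimal order for binary pairs (Theorem 4.4). Section 5 shows that joint optimization with a downstream loss has the same threshold.

### 2.2 Notation

There are $N$ rows and $F$ features, and $[F]=\{1,\dots,F\}$. The complete matrix $X^\star$ has rows $x_i^\star$, and $M_i\subseteq[F]$ is the set of features missing in row $i$. The letter $S$ denotes a set of $k$ features. For a law $P$, its marginal on $S$ is $P_S$. For a list $Z$ of rows, its empirical marginal is $Z_S$. We write $\log$ for the binary logarithm.

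## 3 The Hedged Local Imputation (HLI) algorithm

### 3.1 Theoretical assumptions

**Assumption 3.1** (Data). The pairs $(x_i^\star,M_i)$ are i.i.d. The rows have an arbitrary law $P$ on $\Sigma^F$, where $\Sigma$ is finite.

**Assumption 3.2** (Known mechanism). For all $S$ and $x$, the probability $w_S(x)=\Pr(M_i\cap S=\emptyset\mid x_i^\star=x)$ is at least $w>0$. Whenever $S$ is observed in a row, $w_S$ can be computed efficiently from the observed part of that row.

Assumption 3.2 covers the three mechanisms of [1] when their parameters are known and their missingness probabilities stay away from one.

### 3.2 A measure of distribution preservation

The *distortion* of $Z$ on $S$ is the total variation distance
$$\Delta_S(Z)=\max_{A\subseteq\Sigma^S}\big(P_S(A)-Z_S(A)\big),$$
and $\Delta(Z)=\max_S\Delta_S(Z)$. Thus $\Delta(Z)$ is the largest error in the average of a $[0,1]$-valued function of $k$ features.

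Let $\tau_S=\Pr(|M_i\cap S|\ge2)$, and let $\hat\tau_S$ be the corresponding empirical frequency. When the $k$ entries are missing independently at rates $p_1,\dots,p_k$, we write $\tau(p_1,\dots,p_k)$ for this probability. Equal rates give $\tau_k(p)$. In particular $\tau_2(p)=p^2$.

### 3.3 A polynomial-time procedure

Each pair $(S,A)$ with $A\subseteq\Sigma^S$ is an expert, and $\mathcal E$ is the set of experts. An expert gains weight when the imputed data put too little mass on its event.

**Algorithm 1 (HLI).**

1. For each expert, compute
$$q_{S,A}=\min\Big\{1,\ \frac1N\sum_{i:\,M_i\cap S=\emptyset}\frac{\mathbf 1[x^\star_{i,S}\in A]}{w_S(x_i^\star)}\Big\}.$$
2. For $t=1,\dots,N$:
   - Let $\lambda^t$ be the distribution on $\mathcal E$ proportional to $\exp(\gamma\sum_{s<t}g^s)$, where $\gamma=\frac13\sqrt{8\ln|\mathcal E|/N}$.
   - Build $Z^t$ by filling each missing cell $(i,f)$ with a value $a$ maximizing
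   $$\sum_{(S,A):\,S\cap M_i=\{f\}}\lambda^t_{S,A}\,\mathbf 1[(x^\star_{i,S\setminus\{f\}},a)\in A].$$
   - Set $g^t_{S,A}=q_{S,A}-\hat\tau_S-Z^t_S(A)$.
3. Independently for each $i$, output row $i$ of $Z^t$ for a uniformly random $t$.

HLI keeps all observed entries. For fixed $k$ and $\Sigma$, it runs in time polynomial in $N$ and $F$.

For comparison, *exhaustive HLI* completes each row by maximizing $\sum_{S,A}\lambda^t_{S,A}\mathbf 1[z_S\in A]$ over all its completions $z$, and omits $\hat\tau_S$ from the gains. This can take exponential time.

## 4 Theoretical guarantees and optimality of HLI

**Theorem 4.1** (High-probability bound on the distortion). *Under Assumptions 3.1 and 3.2, let $\delta\in(0,1)$ and*
$$\varepsilon_N=\sqrt{\frac{k\ln F+|\Sigma|^k+\ln(5/\delta)}{2N}}.$$
*With probability at least $1-\delta$, the output of HLI satisfies $\Delta_S(Z)\le\tau_S+8\varepsilon_N/w$ for every $S$. Exhaustive HLI satisfies the same bound without the term $\tau_S$.*

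The proof is in Appendix A. The term $\tau_S$ is therefore statistically unnecessary. Our main theorem says that it is computationally necessary.

**Theorem 4.2** (Exact computational threshold). *Fix $k\ge2$, rational numbers $p_1,\dots,p_k\in(0,1)$ and $\eta>0$. There is a finite alphabet $\Sigma$ for which the following holds unless NP = RP.*

*Let the features be partitioned into $k$ given groups, and let the entries of group $j$ be missing with probability $p_j$, independently of each other and of the data. No randomized algorithm running in time polynomial in $F$ can, for every partition and every law $P$ on $\Sigma^F$, output with probability at least $1/2$ a nonempty list $Z$ of complete rows such that*
$$\Delta_S(Z)\le\tau(p_1,\dots,p_k)-\eta$$
*for all $S$ containing one feature from each group.*

*This holds even if the algorithm draws polynomially many incomplete rows, is given every $k$-feature marginal $P_S$ exactly, and is not required to keep the observed entries.*

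Since the output is an arbitrary list, the theorem also covers multiple imputation and generative models. The complexity assumption cannot be dropped. If NP = RP, the maximization in exhaustive HLI can be carried out in randomized polynomial time, with negligible error.

*Outline of the proof (Appendices B–D).* A complete row encodes a proof that a formula is satisfiable, checked by tests on $k$ features. The proof symbols are secret-shared, so that incomplete rows can be generated without knowing a satisfying assignment. For a test to be fooled, its $k$ entries must be mutually consistent. We add random tags which force the consistent tuples of any row to be cliques in a chordal graph. If the formula is unsatisfiable, these cliques contain little more than a fraction $1-p_j$ of group $j$. A chordal graph with this property has no more consistent tuples than one obtains by fixing a core of that size and allowing one entry outside it. The fraction of such tuples is $1-\tau(p_1,\dots,p_k)$, up to a small error.

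At $p=1/2$, the rate used in the classification experiments of [1], the threshold is $1/4$ for pairs, $1/2$ for triples and about $0.989$ for $k=10$.

**Corollary 4.3** (MCAR, MAR and MNAR mechanisms). *Fix $k\ge2$ and a rational $p\in(0,1)$. Consider one of the following classes of known mechanisms, with entries masked independently given the row:*

1. *MCAR at rate $p$;*
2. *MAR at rates at most $p$ that depend on always-observed features;*
3. *Gaussian self-masking, where a real entry $x$ is missing with probability $pe^{-x^2}$.*

*Let $\eta>0$. On every fixed finite alphabet, HLI achieves $\Delta\le\tau_k(p)+\eta$ with high probability from $O(\log F)$ rows. On some finite alphabet, no polynomial-time algorithm guarantees $\Delta\le\tau_k(p)-\eta$ over all laws and all mechanisms in the class, unless NP = RP.*

*Proof.* In each case $\tau_S\le\tau_k(p)$ and we may take $w=(1-p)^k$, so Theorem 4.1 applies. The lower bound for class 1 is Theorem 4.2, and class 2 contains class 1.

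For class 3, choose a rational $p'\in(0,p)$ with $\tau_k(p')\ge\tau_k(p)-\eta/2$. Take the alphabet of Theorem 4.2 for $p'$ and $\eta/2$. Place it at rational points so close to zero that $pe^{-x^2}\ge p'$. Starting from MCAR data at rate $p'$, delete each visible value $x$ with probability $(pe^{-x^2}-p')/(1-p')$. This produces the self-masking mechanism. ∎

The alphabet in Theorem 4.2 is large. For pairs, the order of magnitude is already forced by binary data.

**Theorem 4.4** (Binary features). *There is an absolute constant $c>0$ such that the following holds for every rational $p\in(0,1)$, unless NP = RP. Let entries be missing independently at rate $p$. No randomized polynomial-time algorithm can, for every law $P$ on $\{0,1\}^F$, output with probability at least $1/2$ a list of rows in $[0,1]^F$ that matches all moments $\mathbb E x_f$ and $\mathbb E x_fx_{f'}$, $f\ne f'$, to within $cp^2$.*

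The proof is in Appendix E. HLI achieves error $p^2+o(1)$. Because values in $[0,1]$ are allowed, the lower bound applies to imputers that average neighbors, including F3I.

## 5 Jointly optimizing the imputation and a downstream loss

One may hope that knowing the downstream task makes imputation easier. Call a loss *$k$-local* if it is a convex combination of $[0,1]$-valued functions of $k$ features. A label counts as a feature. In analogy with the joint objective of [1], define
$$J_\beta(Z)=(1-\beta)\,\Delta(Z)+\beta\,(\mathbb E_Z\ell-\mathbb E_P\ell),\qquad\beta\in[0,1].$$

**Theorem 5.1** (Threshold for the joint objective). *Fix $k\ge2$, $\beta\in[0,1]$ and $\eta>0$, and let entries be missing independently at a rational rate $p\in(0,1)$. On the event of Theorem 4.1, HLI satisfies $J_\beta\le\tau_k(p)+8\varepsilon_N/w$ for all $k$-local losses at once. On some finite alphabet, unless NP = RP, no polynomial-time algorithm guarantees $J_\beta\le\tau_k(p)-\eta$ with probability at least $1/2$, even when it is given the $k$-local loss $\ell$ and $\mathbb E_P\ell=0$.*

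The proof is in Appendix D.

## 6 Limitations

The lower bounds are worst-case statements. They do not conflict with good performance on structured data, or with guarantees for independent features. The alphabet in Theorem 4.2 does not depend on $F$, but our construction makes it extremely large, and for binary pairs we obtain only the order of the threshold. HLI requires a known mechanism and enumerates all $k$-feature marginals. We have not evaluated it experimentally.

## 7 Discussion

Over large finite alphabets, and unless NP = RP, the price of polynomial running time is exactly the probability that a marginal has two or more missing entries. More rows, exact knowledge of the marginals and knowledge of the downstream loss do not lower it. A better guarantee must therefore rest on an assumption about the data. It remains open to find the exact threshold for a fixed small alphabet, and to identify broad classes of dependent distributions on which it vanishes.

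## A Analysis of HLI

*Proof of Theorem 4.1.* Fix a round and a row, and compare the imputed row with the true one under the score $\sum\lambda^t_{S,A}\mathbf 1[z_S\in A]$. Terms with no missing feature are unchanged. The terms whose only missing feature is $f$ have a total at least as large as under the true value, since that value was a candidate in the maximization. Every other term loses at most its weight. Averaging over rows gives
$$\sum_{S,A}\lambda^t_{S,A}Z^t_S(A)\ge\sum_{S,A}\lambda^t_{S,A}\big(X_S^\star(A)-\hat\tau_S\big).\tag{1}$$

Write $\varepsilon=\varepsilon_N$ and $\bar Z_S=N^{-1}\sum_tZ_S^t$. We have $\ln|\mathcal E|\le k\ln F+|\Sigma|^k$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ all experts satisfy
$$|q_{S,A}-P_S(A)|\le\frac\varepsilon w,\quad X_S^\star(A)\ge P_S(A)-\varepsilon,\quad\hat\tau_S\le\tau_S+\varepsilon,\quad Z_S(A)\ge\bar Z_S(A)-\varepsilon.$$
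The last inequality uses the independent choices in Step 3, conditionally on the data.

By (1), $\langle\lambda^t,g^t\rangle\le\varepsilon/w+\varepsilon$ in every round. The gains lie in $[-2,1]$, so the average regret of exponential weights is at most $3\sqrt{\ln|\mathcal E|/(2N)}\le3\varepsilon$ [24, Theorem 2.2]. Hence
$$q_{S,A}-\hat\tau_S-\bar Z_S(A)\le\varepsilon/w+4\varepsilon.$$
It follows that $P_S(A)-Z_S(A)\le\tau_S+2\varepsilon/w+6\varepsilon\le\tau_S+8\varepsilon/w$.

For exhaustive HLI, the whole true row is a candidate. So (1) holds without $\hat\tau_S$, and the same argument applies. ∎

## B A PCP with small agreement that tolerates random leakage

Auxiliary notation is local to each appendix. The size of a 3CNF formula $\varphi$ is $n$, and *negligible* means $n^{-\omega(1)}$. We describe samplers with exact random choices. Implementing them with fair coins adds a negligible error.

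A *system* $\Phi$ has variables with values in $\{0,1\}^b$ and a list of constraints. Each constraint $c$ has a scope $(v_{c,1},\dots,v_{c,r})$ and a relation $R_c$ given by a Boolean circuit. The arity $r$ is common to all constraints, and a scope may repeat a variable. Unused variables are discarded. The system has *width* at most $a$ if $2^b\le a$ and each circuit has at most $a$ gates, inputs included. Its *agreement* is
$$\operatorname{agr}(\Phi)=\max_\sigma\ \mathbb E_c\max_{\alpha\in R_c}\frac1r\,\#\{i:\alpha_i=\sigma(v_{c,i})\},$$
where a maximum over the empty set is zero.

A random set $T$ of constraints is *$t$-sparse* if $\Pr(U\subseteq T)\le2^{-t|U|}$ for every set $U$.

**Definition B.1.** An *$(a,t,\varepsilon)$-encoding* consists of a polynomial-time map from formulas $\varphi$ to systems $\Phi$ of width at most $a$, and a polynomial-time simulator, with two properties.

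1. If $\varphi$ is unsatisfiable, then $\operatorname{agr}(\Phi)\le\varepsilon$.
2. If $\varphi$ is satisfiable, then $\Phi$ has a random satisfying assignment $\sigma$ such that, given $\varphi$ and any set $T$ of constraints, the simulator either aborts or samples exactly the restriction of $\sigma$ to the scopes of $T$. Aborting is determined by $(\varphi,T)$, and has negligible probability when $T$ is $t$-sparse.

**Theorem B.2.** *For every $\varepsilon>0$, there are constants $a,t$ and an $(a,t,\varepsilon)$-encoding in which each variable has a bounded number of occurrences.*

We use three published results.

**Fact 1** (Label cover [25, Theorem 11]). For $\varepsilon=\varepsilon(n)$, 3SAT reduces in time $\operatorname{poly}(n,1/\varepsilon)$ to distinguishing value $1$ from value at most $\varepsilon$ in biregular label cover. The degrees and the right alphabet have size $\operatorname{poly}(1/\varepsilon)$, and the left alphabet has size $2^{\operatorname{poly}(1/\varepsilon)}$.

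Take the right vertices as variables and the left vertices as constraints. This gives a system of width $2^{\operatorname{poly}(1/\varepsilon)}$ whose agreement is the value of the instance.

**Fact 2** (Plane test in list-decoding form [26]; see also [16]). There is an absolute constant $C_0$ with the following property. Let $\theta\le1/2$, and let $q\ge(n'D/\theta)^{C_0}$ be prime. Every function $\pi:\mathbb F_q^{n'}\to\mathbb F_q$ has a list $\mathcal Q$ of at most $\theta^{-C_0}$ polynomials of degree at most $D$ such that, for any assignment of polynomials $R_s$ of degree at most $D$ to affine planes $s$,
$$\Pr_{s,\ y\in s}\big[R_s(y)=\pi(y)\notin\{Q(y):Q\in\mathcal Q\}\big]\le\theta.$$

**Fact 3** (Expanders; see [27]). For $\lambda\le1/2$ there is $d=\lambda^{-O(1)}$ such that, on any finite vertex set, one can efficiently construct an undirected $d$-regular multigraph whose walk matrix has norm at most $\lambda$ on mean-zero functions.

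### B.1 One composition step

**Lemma B.3.** *There is an absolute constant $C$ with the following property. Let $a,t\ge2$ be integers, let $\varepsilon\le1/2$, and put $t'=\lceil C\log^2(at/\varepsilon)\rceil$. From a system $\Phi$ of width at most $a$, one can construct a system $\Phi'$ such that:*

1. *Its width is at most $(t\log a/\varepsilon)^C$. It has at most $2^{t'}$ times as many constraints as $\Phi$, and each variable lies in at most $2^{t'}$ scopes.*
2. *If $\operatorname{agr}(\Phi)\le\varepsilon^C$, then $\operatorname{agr}(\Phi')\le\varepsilon$.*
3. *Each satisfying assignment $\sigma$ of $\Phi$ gives a random satisfying assignment $\sigma'$ of $\Phi'$. Each set $T'$ of new constraints determines a set $T$ of old constraints such that $\sigma'$ on the scopes of $T'$ can be sampled exactly from $\sigma$ on the scopes of $T$. If $T'$ is $t'$-sparse, then $T$ is $t$-sparse.*

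*All these computations take time $\operatorname{poly}(|\Phi|,2^{t'})$.*

*Proof.* Set $\theta=\varepsilon/4$, $L=\lceil\theta^{-C_0}\rceil$ and $\lambda=\varepsilon/(4L)$, and take $d$ from Fact 3. Put
$$e=d^2t,\qquad m=\lceil\log(ad)\rceil+4,\qquad\nu=3m+3,\qquad D=3e+8m^2.$$
Let $q$ be the least prime exceeding $((\nu+5)DdL/\varepsilon)^{C_1}$, for a large absolute constant $C_1$, and write $\mathbb F=\mathbb F_q$. Then $q\le(t\log a/\varepsilon)^{O(1)}$.

**Copies and wires.** For every variable $v$, put an expander on its occurrences $o=(c,i)$. Give each occurrence its own *copy* of $v$, consisting of $b$ bits.

For each $c$, form a 3CNF formula $\psi_c$ whose variables we call *wires*. There is a private wire for each gate of the circuit. For each $i$ and each neighbor $o$ of $(c,i)$, there are also $b$ wires holding copy $o$. The clauses say that the circuit is evaluated correctly, that it accepts, and that each such copy equals input $i$. A copy is used by at most $d$ formulas.

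Let $H=\{0,\dots,m-1\}$. Since $b\le m$ and $m^{m-1}\ge a+ad$, we can index the wires by points of $H^m$ so that the wires of each copy lie on a line. Write $x=(u_1,u_2,u_3,\beta_1,\beta_2,\beta_3)\in\mathbb F^\nu$, with $u_i\in\mathbb F^m$. Let $G_c(x)$ have individual degrees below $m$ and, on $H^\nu$, indicate whether $\bigvee_i(\text{wire }u_i=\beta_i)$ is a clause. Put $Y(\xi)=\prod_{h\in H}(\xi-h)$.

**New variables.** For each $c$, there is a table of field elements indexed by $(y,z,x)\in\mathbb F\times\mathbb F^4\times\mathbb F^\nu$. For a polynomial $Q$ on this space, put $f_Q(z,u)=Q(0,z,(u,0))$. Call $Q$ *valid* for $c$ if, identically in $(z,x)$,
$$G_c(x)\prod_{i=1}^3\big(f_Q(z,u_i)-\beta_i\big)=\sum_{j=1}^\nu Y(x_j)\,Q(j,z,x)+\sum_{l=1}^4z_l\,Q(\nu+l,z,x).\tag{2}$$
Setting $z=0$ and $x\in H^\nu$ shows that the assignment $u\mapsto\mathbf 1[f_Q(0,u)=1]$ then satisfies $\psi_c$. Its inputs form a tuple $\alpha(Q)\in R_c$.

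**New constraints.** A *seed* is a tuple $\omega=(z,x,w_1,w_2,w_3)$, with $w_j\in\mathbb F^{\nu+5}$, such that $z$ and the $z$-parts of $w_1,w_2,w_3$ are linearly independent. This condition excludes at most a fraction $2/q$ of all tuples.

Given a seed and a copy in $\psi_c$, let $s_0,\dots,s_6$ be the following points: $(0,z,x)$ and $(1,z,x)$; the three points $(0,z,(u_i,0))$; and two points $(0,z,(u,0))$ whose $u$-parts span the line of the copy. Define $A:\mathbb F^9\to\mathbb F^{\nu+5}$ by
$$A(\xi)=s_0+\sum_{i=1}^6\xi_i(s_i-s_0)+\sum_{j=1}^3\xi_{6+j}w_j.$$
Every value of $Q$ used in (2) at $(z,x)$ is a value of $Q\circ A$ at a prescribed point. So are the $b$ values $f_Q(z,u)$ at the wires of the copy. A polynomial $R$ on $\mathbb F^9$ *passes* if its values at the former points satisfy (2). Its values at the latter points are its *output*.

There is one new constraint for each pair $(o,\omega)$. For each of the $d$ neighbors $o_j=(c_j,i_j)$ of $o$, it reads table $c_j$ along the map $A_j$ associated with copy $o$ at input $i_j$. It accepts if each of these $d$ blocks is the evaluation of a passing polynomial $R_j$ of degree at most $D$, and all outputs coincide.

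By interpolation, this predicate has a circuit of size $\operatorname{poly}(dq)$. Each table is read by at most $K=rdq^{4(\nu+5)}$ constraints, and $6K\le2^{t'}$ when $C$ is large. This proves claim 1.

**Completeness.** An assignment $\sigma$ satisfying $\Phi$ determines all copies and private wires. For each of these bits, independently choose a uniform polynomial in $z$ of degree at most $e$ whose value at $0$ is that bit. Formulas that use the same copy use the same polynomials.

For each $c$, interpolate these polynomials over $H^m$, with zero at unused points. This gives $f(z,u)$ with individual degrees below $m$ in $u$. Successive division by $Y(x_1),\dots,Y(x_\nu)$ gives
$$G_c(x)\prod_i\big(f(z,u_i)-\beta_i\big)=\sum_jY(x_j)\,g_j(z,x)+\rho(z,x).$$
The remainder $\rho$ has degree at most $3e$ in $z$ and individual degrees below $m$ in $x$. Since $\psi_c$ is satisfied, $\rho(0,\cdot)$ vanishes on $H^\nu$, and hence is zero. Choose $(g'_1,\dots,g'_4)$ uniformly among the solutions of
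$$\rho=\sum_lz_l\,g'_l\tag{3}$$
that obey these same degree bounds.

Interpolate $f(z,u_1),g_1,\dots,g_\nu,g'_1,\dots,g'_4$ at $y=0,\dots,\nu+4$. The result $Q_c$ is valid and has degree at most $D$. The evaluations of the polynomials $Q_c$ form a satisfying assignment $\sigma'$.

**Soundness.** Fix arbitrary tables $\pi_c$. We may assume that they take values in $\mathbb F$, since other symbols never agree with an accepted view. Take lists $\mathcal Q_c$ from Fact 2, and put
$$\mathcal L_{(c,i)}=\{\alpha(Q)_i:Q\in\mathcal Q_c\text{ is valid}\}.$$
For each new constraint, fix an accepted view $(R_1,\dots,R_d)$ of maximal agreement. Constraints with no accepted view contribute zero. Call block $j$ *explained* if $R_j=Q\circ A_j$ for some valid $Q\in\mathcal Q_{c_j}$.

Fix $o$ and $j$. We bound the expected agreement contributed by block $j$ when it is unexplained. At a cost of $O(1/q)$, we may treat the seed as a uniform unrestricted tuple. There are three contributions.

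- *Points where $R_j$ agrees with the table but no list polynomial does.* Choose three uniform points of $\mathbb F^9$ and a uniform affine combination of them. This combination is uniform in $\mathbb F^9$. Except with probability $O(1/q)$, the last three coordinates of the three points form an invertible matrix. Their images under $A_j$ are then independent and uniform. Up to a further error $O(1/q)$, we obtain a uniform plane, a restriction of $R_j$ to it, and a uniform point of the plane that is conditionally independent of this restriction. By Fact 2 and averaging, the contribution is at most $\theta+O(1/q)$.
- *Other points, when $R_j\ne Q\circ A_j$ for every $Q\in\mathcal Q_{c_j}$.* By the Schwartz–Zippel lemma, these contribute at most $LD/q$.
- *The case $R_j=Q\circ A_j$ for an invalid $Q\in\mathcal Q_{c_j}$.* Then a false identity (2), of degree at most $4D$, holds at $(z,x)$. This has probability at most $4LD/q$.

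Now consider the at most $dL$ tuples of polynomials $(f_Q(\cdot,u))_u$, where $Q\in\mathcal Q_{c_j}$ and $u$ ranges over the wires of copy $o$. Except with probability $O(d^2L^2D/q)$, distinct tuples take distinct values at $z$. In that case all explained blocks have the same tuple, because their outputs coincide. Evaluating it at $0$ and rounding gives one value $s$ that lies in $\mathcal L_{o_j}$ for every explained $j$. By the choice of $q$, the agreement of the tables is therefore at most
$$\frac\varepsilon2+\mathbb E_o\max_s\frac1d\,\#\{j:s\in\mathcal L_{o_j}\}.\tag{4}$$

Let $\mu_{v,s}$ be the fraction of occurrences of $v$ whose list contains $s$, so that $\sum_s\mu_{v,s}\le L$. Over the occurrences of $v$, the mean square of the maximum in (4) is at most
$$\sum_s(\mu_{v,s}^2+\lambda^2\mu_{v,s})\le L\max_s\mu_{v,s}+\lambda^2L.$$
Assign to each $v$ a value maximizing $\mu_{v,s}$. The lists of a constraint come from at most $L$ tuples in its relation. Hence the average of $\max_s\mu_{v,s}$ over all occurrences is at most $L\operatorname{agr}(\Phi)$. If $\operatorname{agr}(\Phi)\le\lambda^2$, the second term of (4) is at most $\sqrt2\lambda L\le\varepsilon/2$. Since $\lambda^2\ge\varepsilon^C$ for large $C$, claim 2 follows.

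**Sparsity.** Let $T$ consist of the constraints $c$ whose table is read by more than $dt$ members of $T'$. Each member reads at most $d$ tables. If $U\subseteq T$, then $T'$ contains at least $t|U|$ of the at most $K|U|$ constraints that read a table of $U$. For $t'$-sparse $T'$, this gives
$$\Pr(U\subseteq T)\le\binom{K|U|}{t|U|}2^{-t't|U|}\le(3K2^{-t'})^{t|U|}\le2^{-t|U|}.$$

**Simulation.** All points read by one new constraint have their $z$-part in a single affine hyperplane that avoids the origin. For $c\notin T$, multiply the equations of these hyperplanes. After normalization, this gives a polynomial $V_c(z)$ of degree at most $dt$, with $V_c(0)=1$, that vanishes wherever $T'$ reads table $c$.

The simulator knows every bit used by a formula $\psi_c$ with $c\in T$. It sets all other bits to zero and follows the honest construction, with one change. For $c\notin T$, it replaces its remainder $\tilde\rho$ by $\hat\rho=\tilde\rho-V_c\,\tilde\rho(0,\cdot)$ before solving (3).

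We couple this procedure with the honest one. Use the same polynomials for known bits. If an unknown bit has honest polynomial $h$, use $h-h(0)\prod_cV_c$, where the product is over the formulas using that bit. The product has degree at most $d^2t=e$, so the result is uniform among the polynomials of degree at most $e$ that vanish at $0$.

Tables in $T$ can now be made identical in the two procedures. For $c\notin T$, the polynomials $f$, the quotients $g_j$ and the remainders agree modulo $V_c$, because division is $\mathbb F[z]$-linear. Thus $\hat\rho-\rho=V_cB$ for some polynomial $B$. Both remainders vanish at $z=0$, so $B=\sum_lz_lB_l$, where the degrees of $B_l$ do not exceed those of $B$. Translation by $(V_cB_l)_l$ is a bijection between the two solution sets of (3). So the two versions of $Q_c$ can be coupled to agree modulo $V_c$, and hence at every point read by $T'$.

Each polynomial has at most $q^{\nu+5}\le K$ coefficients, which gives the running time. ∎

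### B.2 Iteration

*Proof of Theorem B.2.* Let $1/s\le\varepsilon'\le1/2$. Apply Lemma B.3 twice, starting from $a=t=s$, with targets $(\varepsilon')^C$ and then $\varepsilon'$. After the first step, the width is $s^{O(1)}$ and the sparsity parameter is $O(\log^2s)$. After the second, they are $(\log s/\varepsilon')^{O(1)}$ and $O(\log^2s)$. The simulators compose by claim 3.

Hence there is an absolute constant $B$ such that an $(s,s,(\varepsilon')^B)$-encoding yields an $(s',s',\varepsilon')$-encoding for any $s'\ge(\log s/\varepsilon')^B$. The number of constraints grows by a factor $2^{O(\log^2s)}$, and each new variable lies in at most $2^{s'}$ scopes.

Put $\epsilon(s)=1/\lceil\log\log s\rceil$ and $s'=\lceil(\log s)^{2B}\rceil$. Choose a constant $s_*$ so large that every $s>s_*$ satisfies
$$s'\le\sqrt s,\qquad\frac1{\log s}\le\epsilon(s')\le\min\{\varepsilon,\tfrac12\},\qquad\epsilon(s)\le\epsilon(s')^B.$$
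For such $s$, an $(s,s,\epsilon(s))$-encoding yields an $(s',s',\epsilon(s'))$-encoding.

Pad $\varphi$ so that $n$ is large, and start from $s_0=\lceil\log^2n\rceil>s_*$. Fact 1 with error $\epsilon(s_0)$ gives a system of width at most $s_0$. Its simulator aborts whenever $T\ne\emptyset$. For $s_0$-sparse $T$, this has probability at most $\operatorname{poly}(n)2^{-s_0}$, which is negligible.

Iterate until $s\le s_*$. There are $O(\log\log s_0)$ rounds, so the number of constraints grows by $n^{o(1)}$ in total. Construction and simulation therefore take polynomial time, and the only abort occurs at the first level. The last system has width at most $s_*$, and each variable has at most $s_*2^{s_*}$ occurrences. ∎

## C Chordal lifts

The next lemma adds random tags to a word. The tags at any set of positions reveal nothing about the other positions. Nevertheless, they strongly restrict how an arbitrary string can be locally consistent.

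**Lemma C.1** (Chordal lift). *Let $W\subseteq A^I$, with $A$ and $I$ finite. There are a finite set $B$ of tags and, for each $w\in W$, a law $\Lambda_w$ on strings in $(A\times B)^I$ with $A$-part $w$. Writing $W^*$ for the union of their supports, the following hold.*

1. *For every $J\subseteq I$, the marginal of $\Lambda_w$ on $J$ depends only on $w_J$.*
2. *For every $z\in(A\times B)^I$, there are a linear order on $I$ and sets $C(i)\subseteq I$ such that:*
   - *on each nonempty $C(i)$, the $A$-part of $z$ agrees with a word of $W$;*
   - *if $z$ agrees with a word of $W^*$ on a set $J$ with last element $i$, then $J\subseteq C(i)$.*

*Proof.* Identify a word $w$ with the set of pairs $(i,w_i)$. Let $\mathcal G(W)$ be the graph on the pairs occurring in $W$, where two pairs are adjacent if a word contains both. An *obstruction* is either a nonempty clique contained in no word, or an induced cycle of length at least four. Mark one edge of each such cycle.

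In one round, we label the elements of $O\cap w$, independently for each obstruction $O$.

- If $O$ is a clique, then $|O\cap w|\le|O|-1$. Use a uniformly random injection from $O\cap w$ into $\{1,\dots,|O|-1\}$.
- If $O$ is a cycle, then $O\cap w$ is empty, a vertex or an edge. Use uniform bits. On an edge, condition them to differ if the edge is marked, and to be equal otherwise.

Append to $w_i$ all labels of $(i,w_i)$. In both cases, the law of the labels at positions in $J$ depends only on $O\cap w_J$.

Let $W^0=W$, and let $W^{j+1}$ be the set of outcomes of one round applied to $W^j$. Perform $R=\binom{|I|}2+1$ rounds. This defines $\Lambda_w$ and $W^*=W^R$. Claim 1 follows by induction.

Fix $z$, and let $z^j$ be its truncation to the first $j$ rounds. Let $I_0$ consist of the positions $i$ for which $(i,z_i)$ occurs in $W^R$. Let $\Gamma_j$ be the graph on $I_0$ induced in $\mathcal G(W^j)$ by the pairs $(i,z_i^j)$. Then $\Gamma_0\supseteq\dots\supseteq\Gamma_R$. By the choice of $R$, we have $\Gamma_j=\Gamma_{j+1}$ for some $j<R$.

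For this $j$, the pairs $(i,z_i^j)$ with $i\in I_0$ contain no obstruction. Otherwise, all edges of that obstruction would survive the next round. For a clique $O$, this would give $|O|$ distinct labels from a set of size $|O|-1$. For a cycle, it would give bits that change exactly once around the cycle. Both are impossible.

So $\Gamma_j$ is chordal, and on each of its nonempty cliques $z^j$ agrees with a word of $W^j$. A chordal graph has a vertex order in which the earlier neighbors of each vertex form a clique [28]. Take such an order and place $I\setminus I_0$ last. For $i\in I_0$, let $C(i)$ consist of $i$ and its earlier neighbors. Otherwise, let $C(i)=\emptyset$. Any set on which $z$ agrees with a word of $W^*$ is a clique of $\Gamma_R\subseteq\Gamma_j$. This proves claim 2. ∎

**Lemma C.2** (Secret sharing with short lists). *Let $t<m$. Secrets from any finite set can be randomly encoded as $m$ shares over a finite alphabet so that:*

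1. *the law of any $t$ shares does not depend on the secret;*
2. *for any string $z$ and any integer $h\ge1$, at most $m/h$ secrets have an encoding that agrees with $z$ in at least $t+h$ positions.*

*Proof.* Work in a large finite field. Evaluate at $m$ nonzero points a uniform polynomial of degree at most $t$ whose constant term is the secret [18]. Then apply Lemma C.1 to the set of these words. The first claim holds before lifting, and is preserved by claim 1 of that lemma.

For the second claim, take the order given by the lemma for $z$. For each secret in question, choose an agreement set of size at least $t+h$ and delete its first $t$ elements. Suppose that a position $i$ remains for two secrets. Then $C(i)$ contains at least $t+1$ positions from each of the two original agreement sets. On $C(i)$, the field part of $z$ agrees with a single polynomial of degree at most $t$. That polynomial equals both encoding polynomials, so the secrets coincide. The remaining sets are therefore disjoint, and each has at least $h$ elements. ∎

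## D Proof of the exact threshold

Write $\tau=\tau(p_1,\dots,p_k)$. A *test* is a pair $(S,A)$, where $S$ contains one feature from each group and $A\subseteq\Sigma^S$. A row $z$ passes it if $z_S\in A$.

**Proposition D.1.** *Fix $k$, $p_1,\dots,p_k$ and $\eta$ as in Theorem 4.2. There are a finite alphabet $\Sigma$ and a polynomial-time map from formulas $\varphi$ to grouped features and a list of tests, with two properties.*

1. *If $\varphi$ is unsatisfiable, every row passes at most a fraction $1-\tau+\eta/2$ of the tests.*
2. *If $\varphi$ is satisfiable, there is a law $P$ whose rows pass all tests. From $\varphi$ alone, in polynomial time, one can compute every $k$-feature marginal $P_S$ and sample an incomplete row with negligible total variation error.*

*Proof.* Choose a positive rational $\eta_0<\min_jp_j$ with $3k\eta_0\le\eta/2$. Take the $(a,t,\varepsilon)$-encoding $\Phi$ of Theorem B.2 with $\varepsilon=\eta_0^2/k$. Then choose a constant $m$ such that
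$$h=\eta_0m\qquad\text{and}\qquad t_j=(1-p_j+\eta_0)m$$
are integers, every $t_j$ is at least $k$, and $ak\exp(-2\eta_0^2m)\le2^{-t}$. For each group $j$, use the sharing scheme of Lemma C.2 with $m$ shares and threshold $t_j$.

**Construction.** The features are the triples $(v,j,u)$, where $v$ is a variable of $\Phi$, $j\in[k]$ is the group, and $u\in[m]$.

For a constraint $c$, let $I=[r]\times[k]\times[m]$. Let $W_c$ consist of the words on $I$ such that, for some $\alpha\in R_c$, every block $(i,j)$ encodes $\alpha_i$ in the scheme of group $j$. Apply Lemma C.1 to $W_c$.

Feature $(v,j,u)$ stores one share. For each occurrence $(c,i)$ of $v$, it also stores a tag for position $(i,j,u)$ of $W_c^*$. There are finitely many possible relations, and each variable has boundedly many occurrences. So one finite alphabet $\Sigma$ suffices for all $\varphi$. A symbol of the wrong format is read as a fixed symbol of the right format. In this way a row determines, for each $c$, a string of shares and tags on $I$.

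A test chooses $c$ and one position of $I$ in each group. It accepts if this string agrees at those $k$ positions with a word of $W_c^*$. It reads one feature from each group.

If $\varphi$ is satisfiable, define $P$ as follows. Draw the satisfying assignment $\sigma$. Share each $\sigma(v)$ independently in each group. Finally, lift the resulting word of each $W_c$ independently. Every test passes.

**Soundness.** Suppose that $\varphi$ is unsatisfiable, and fix a row. Let $\mathcal L(v)$ be the set of secrets with an encoding that, in some group $j$, agrees with at least $t_j+h$ shares of $v$. By Lemma C.2, $|\mathcal L(v)|\le k/\eta_0$. Define
$$\zeta_c=\max_{\alpha\in R_c}\frac1r\,\#\{i:\alpha_i\in\mathcal L(v_{c,i})\}.$$
The lists can be covered by $\lfloor k/\eta_0\rfloor$ assignments. Hence
$$\mathbb E_c\,\zeta_c\le(k/\eta_0)\operatorname{agr}(\Phi)\le\eta_0.\tag{5}$$

Fix $c$. Take the order on $I$ and the sets $C(\iota)$ from Lemma C.1. On a nonempty $C(\iota)$, the shares agree with a word of $W_c$, which encodes some $\alpha\in R_c$. A block $(i,j)$ with $\alpha_i\notin\mathcal L(v_{c,i})$ contributes fewer than $t_j+h$ positions. So the number of positions of group $j$ in $C(\iota)$ is at most
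$$n_j=\min\big\{rm,\ \lfloor(1-p_j+2\eta_0+\zeta_c)\,rm\rfloor\big\}.$$
Call the first $n_j$ positions of group $j$ its *core*.

Consider the passing tuples whose last position is $\iota$. Each is contained in $C(\iota)$. For a group $j$ that does not contain $\iota$, the number of choices for its position is therefore at most
$$\min\{n_j,\ \#\{\text{positions of group }j\text{ before }\iota\}\}.$$
This is exactly the number of core positions of group $j$ before $\iota$. So these passing tuples are no more numerous than the tuples that end at $\iota$ and have all their other positions in the cores. Summing over $\iota$, the passing fraction for $c$ is at most the probability that a uniform tuple has at most one position outside the cores.

The $k$ positions of a uniform tuple are independent. The one in group $j$ is outside its core with probability at least $p_j-2\eta_0-\zeta_c$. By coupling with Bernoulli variables of means $p_j$, the passing fraction is at most
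$$1-\tau+k(2\eta_0+\zeta_c).$$
Averaging over $c$ and using (5) gives $1-\tau+3k\eta_0$. This proves claim 1.

**Simulation.** First draw the mask. Call $v$ *exposed* if, in some group $j$, more than $t_j$ of its features are observed. These events are independent. By Hoeffding's inequality, each has probability at most $k\exp(-2\eta_0^2m)$.

Assign each variable in advance to one constraint containing it. Let $T$ consist of the constraints that are assigned an exposed variable. Each constraint is assigned at most $a$ variables, so $T$ is $t$-sparse by the choice of $m$. The simulator of Theorem B.2 thus supplies $\sigma$ on all exposed variables, except with negligible probability.

Generate the shares of exposed variables from these values, and all other shares from a fixed secret. By Lemma C.2, the observed shares have the correct joint law. For each $c$, choose any word of $W_c$ that extends its observed shares, lift it, and keep the observed tags. By Lemma C.1, these tags have the correct conditional law.

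If only $k$ features are observed, then no variable is exposed, since $t_j\ge k$. The procedure then involves a bounded number of finite random choices. Enumerating them gives $P_S$ exactly. ∎

*Proof of Theorem 4.2.* Suppose that such an algorithm exists for the alphabet of Proposition D.1. Given $\varphi$, run it on the computed marginals and on independently simulated incomplete rows. Accept if some output row passes more than a fraction $1-\tau+\eta/2$ of the tests. Reject otherwise, including when a simulation fails or the time bound is exceeded.

An unsatisfiable formula is never accepted. If $\varphi$ is satisfiable, the polynomially many simulated rows are within negligible distance of a true sample. So the promised distortion bound holds with probability at least $1/2-o(1)$. Every test has $P_S(A)=1$, and hence $Z_S(A)\ge1-\tau+\eta$. Averaging over tests shows that some output row is accepted. Therefore 3SAT is in RP. ∎

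*Proof of Theorem 5.1.* Every $k$-local loss satisfies $\mathbb E_Z\ell-\mathbb E_P\ell\le\Delta(Z)$. It follows that
$$\mathbb E_Z\ell-\mathbb E_P\ell\le J_\beta(Z)\le\Delta(Z).$$
The second inequality and Theorem 4.1 give the upper bound.

For the lower bound, use Proposition D.1 with equal rates, and let $\ell(z)$ be the fraction of tests that $z$ fails. This loss is $k$-local, it is computable from $\varphi$, and $\mathbb E_P\ell=0$. If $J_\beta(Z)\le\tau-\eta$, the first inequality shows that some row passes a fraction at least $1-\tau+\eta$ of the tests. We conclude as above. ∎

## E Binary features

*Proof of Theorem 4.4.* It suffices to treat $p\le1/2$. For larger $p$, delete further entries from data simulated at rate $1/2$, and divide $c$ by four.

Take Theorem B.2 with $\varepsilon=1/2$. Replace each circuit by a 3CNF formula with a variable for each gate. If $\varphi$ is unsatisfiable, every assignment violates at least half of the constraints. It therefore violates a fraction $\gamma$ of the clauses, for an absolute constant $\gamma>0$.

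For each clause with literals $l_1,l_2,l_3$ and each nonempty $J\subseteq\{1,2,3\}$, add the bit $y_J=\lfloor\frac12\sum_{i\in J}l_i\rfloor$. Every bit is determined by the scope of one constraint of $\Phi$. Assign it to that constraint. Each constraint receives $O(1)$ bits.

Represent a bit of value $\beta$ by a block of $m$ binary features, drawn uniformly among the strings with $m/2+\beta$ ones. The even number $m$ is chosen below. This defines $P$.

**A quadratic certificate.** For an arbitrary binary row, decode each block as its sum minus $m/2$. If a variable decodes to the integer $u$, read its negation as $1-u$. Define
$$E(z)=\mathbb E_{\text{clause}}\sum_{\emptyset\ne J\subseteq\{1,2,3\}}\Big(\sum_{i\in J}l_i-2y_J-1\Big)^2.$$
The parities of the decoded integers give a Boolean assignment. Among the seven sums $\sum_{i\in J}l_i$, exactly three are even if this assignment satisfies the clause, and all seven are even otherwise. Each even sum contributes at least one. So $E\ge3+4\gamma$ on all binary rows when $\varphi$ is unsatisfiable. When $\varphi$ is satisfiable, rows drawn from $P$ have $E=3$.

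Make $E$ multilinear by replacing each $z_f^2$ with $z_f$. Its minimum on $[0,1]^F$ is then attained at a binary row. Each linear form above has coefficients of total absolute value at most $10m$, so those of $E$ total at most $700m^2$. Hence a list that matches the moments to within $cp^2$ contains a row with
$$E(z)\le3+700\,c\,m^2p^2.\tag{6}$$

**Simulation.** Let $\mu_\beta$ be the law of a masked block encoding $\beta$. Condition on its mask, and let $\nu$ entries be observed. The number of observed ones is a sufficient statistic. Its two hypergeometric laws have a monotone likelihood ratio, so their distance is a difference of tail probabilities. They can be coupled to differ by zero or one. The distance is therefore at most the largest atom for $\beta=0$, which is
$$\max_j\frac{\binom\nu j\binom{m-\nu}{m/2-j}}{\binom m{m/2}}\le\sqrt{\frac{2m}{(\nu+1)(m-\nu+1)}}\le\sqrt{\frac2{\nu+1}+\frac2{m-\nu+1}}.$$
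Here we used $\binom sj\le2^s/\sqrt{s+1}$ and $\binom m{m/2}\ge2^m/\sqrt{2m}$. A binomial variable $B$ satisfies $\mathbb E[1/(B+1)]\le1/\mathbb EB$. By Jensen's inequality,
$$d_{\rm TV}(\mu_0,\mu_1)\le\sqrt{\frac2{mp(1-p)}}\le\frac2{\sqrt{mp}}.$$

Let $\kappa>0$ be a small absolute constant, and let $m$ be the least even integer with $m\ge4/(\kappa^2p)$. We can then write $\mu_\beta=(1-\kappa)\mu+\kappa\mu'_\beta$, where $\mu$ does not depend on $\beta$. To sample an incomplete row, we thus need each bit only with probability $\kappa$, independently across bits. For small enough $\kappa$, the constraints assigned a needed bit form a $t$-sparse set. Theorem B.2 supplies these bits, except with negligible probability.

Finally, $mp$ is bounded by an absolute constant. For a small absolute $c$, the right side of (6) is less than $3+4\gamma$. Run the supposed algorithm on simulated rows, and accept if some output row in $[0,1]^F$ has $E(z)<3+4\gamma$. This places 3SAT in RP. ∎
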